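# ADAPTIVE NEARLY MINIMAX ESTIMATION OF MULTIVARIATE LOCATION IN FINITE SAMPLES UNDER SPHERICAL SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location parameter in $\mathbb R^m$, $m\ge2$, is observed with $n$ independent spherically symmetric errors. The errors have no atom at the center and are otherwise arbitrary. For each $\varepsilon$ we construct one randomized estimator whose truncated quadratic risk is at most $(1+\varepsilon)m^2/(nI)$. Here $I$ is the least Fisher information near the average error law, when radii may change by a factor $e^{\pm\varepsilon}$ and radial probabilities by $K/n$. The number $K$ depends only on $\varepsilon$ if $m\ge3$, and is polylogarithmic in $n$ if $m=2$. Without being told the distribution class, the estimator is

(i) asymptotically minimax in every class, convex or not, whose least information is positive, finite and not lowered by passing to limits;

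(ii) nearly minimax in finite samples in all classes given by a variance bound and by lower bounds on probabilities of balls, provided that the positive bounds are large compared with $K/n$;

(iii) for $m\ge3$, nearly efficient uniformly over the scale mixtures of any density with finite information, provided that the total precision is not concentrated in a few observations.

*Key words and phrases.* Robust estimation, least informative distributions, multivariate location, adaptive estimation.

## 1. Introduction

Huber's minimax method [9, 11] starts from a convex class of error distributions, finds its member with the least Fisher information, and applies maximum likelihood for that member. The reciprocal of the least information is then a guaranteed asymptotic variance. The method needs the class to be known, and it does not say at what sample size the guarantee takes effect. His exact finite-sample theory [10] concerns known univariate neighborhoods.

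Shevlyakov and Lee [15] applied the method to spherical exponential-power densities with a bounded variance and a lower bound on the central value, and obtained $L_p$-norm estimators. Since such bounds are seldom available, they proposed to estimate them from the residuals of a pilot fit, and they tested this by simulation. Their work raises a general question. *Can a single estimator deliver the minimax guarantee of every class of spherical laws, with the right constant, and how many observations does this take?*

We recall what is known. Adaptive estimators attain the Cramér–Rao bound in the limit for each fixed symmetric density (Stone [17], Bickel [1]), but the convergence cannot be uniform (Klaassen [13]). The closest finite-sample result is that of Gupta, Lee and Price [7]. On the line they attain the information of the density after Gaussian smoothing, with a bandwidth tied to its standard deviation. Wang and Gao [18] obtain instance-optimal rates for symmetric log-concave densities on the line.

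For normal errors with unknown unequal variances, rates close to the known-variance rate were obtained in high dimension by Chierichetti et al. [2], and up to logarithmic factors already in the plane by Compton and Valiant [3]. On the line, Han, Shetty and Shkrob [8] match the Hellinger modulus of the average density up to logarithmic factors.

Theorem 2.1 below gives one bound for all spherical laws, with leading constant one and with no moment, smoothness or unimodality assumption. For $m\ge3$ its constants depend neither on the dimension nor on the range of scales in the data. The answers to the question above are its corollaries.

The estimator has the same stages as the proposal in [15], but it estimates a whole score function. Several ingredients are classical. Sample splitting and the one-step correction follow [1], and the fitting criterion is that of Cox [4]. Lower envelopes of Fisher information over neighborhoods were studied by Donoho [5]. The pilot combines inverse-square-distance weighting (Neyman and Scott [14]), superharmonicity (Stein [16]) and a likelihood-ratio argument for Bayes estimators (Ibragimov and Has'minskii [12]).

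## 2. Problem Statement and Main Result

Let $m\ge2$, $n\ge3$ and $0<\varepsilon\le1/2$. Call a probability law on $\mathbb R^m$ *spherical* if it is rotation invariant and has no atom at the origin. We observe
$$\mathbf x_i=\theta+\mathbf e_i,\qquad i=1,\dots,n,$$
with independent spherical errors, and $F$ denotes the average of their laws. For any measure $G$ we write $G(r)=G\{|x|\le r\}$. The letter $C$ denotes absolute constants.

The Fisher information of a measure $G$ of mass at most one is
$$I(G)=\sup_\psi\int(2\operatorname{div}\psi-|\psi|^2)\,dG,\tag{2.1}$$
where $\psi$ ranges over smooth compactly supported vector fields. It is subadditive and vaguely lower semicontinuous. When finite, it equals $4\int|\nabla\sqrt f|^2$, where $f$ is the density of $G$.

For a class $\mathcal F$ put $I(\mathcal F)=\inf_{F\in\mathcal F}I(F)$ and $v(\mathcal F)=m^2/(nI(\mathcal F))$. If $0<I(\mathcal F)<\infty$, define for identically distributed errors
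$$\mathcal R_\varepsilon(\widehat\theta,\mathcal F)=\sup_{\theta,\;F\in\mathcal F}E\min\Big\{\frac{|\widehat\theta-\theta|^2}{v(\mathcal F)},\frac1\varepsilon\Big\}.$$
Some truncation is needed, because in many classes all observations are gross errors with positive probability. The following lower bound is standard.

**Proposition 1.** *Every estimator, randomized or not, satisfies $\mathcal R_\varepsilon(\widehat\theta,\mathcal F)\ge1-24\varepsilon$.*

*Proof.* Take the prior $\lambda\propto(1-|\theta|^2/\rho^2)_+^2$ with $4\rho^2=v(\mathcal F)/\varepsilon$. Then
$$I(\lambda)=2m(m+4)/\rho^2\le24\varepsilon nI(\mathcal F).$$
The squared error of the projection of $\widehat\theta$ on the support of $\lambda$ is at most $\min\{|\widehat\theta-\theta|^2,4\rho^2\}$. By the van Trees inequality [6], the Bayes quadratic risk of any estimator is at least $m^2/(nI(F)+I(\lambda))$. Let $I(F)\to I(\mathcal F)$. □

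Our upper bound involves the least information in a Lévy neighborhood of the law of the log-radius:
$$\mathcal N_{\varepsilon,p}(F)=\{G\text{ spherical}:\ F(e^{-\varepsilon}r)-p\le G(r)\le F(e^{\varepsilon}r)+p\ \text{ for all }r\},$$
$$I_{\varepsilon,p}(F)=I(\mathcal N_{\varepsilon,p}(F)).$$
We first show that this regularization loses little in two large families.

For a nondecreasing $\beta:[0,\infty)\to[0,1]$ and $0<\overline\sigma\le\infty$, let
$$\mathcal F(\beta,\overline\sigma)=\Big\{F\text{ spherical}:\ F(r)\ge\beta(r)\text{ for all }r,\ \int|x|^2dF\le m\overline\sigma^2\Big\}.\tag{2.2}$$
These are nonparametric counterparts of the classes in [15]. Section 4 explains why probabilities of balls must replace the central value of the density.

**Proposition 2.** *Suppose that $p\le\varepsilon^2$ and that every positive value of $\beta$ is at least $p/\varepsilon$. Then for all $F\in\mathcal F(\beta,\overline\sigma)$,*
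$$I(\mathcal F(\beta,\overline\sigma))\le\big(1+C/\sqrt{\log(1/\varepsilon)}\big)\,I_{\varepsilon,p}(F).$$

*Proof.* Let $G\in\mathcal N_{\varepsilon,p}(F)$ have density $f$ and finite information. The density of its radius satisfies
$$G'(r)\le\int_{|x|>r}|\nabla f|\le\sqrt{(1-G(r))I(G)}.$$
Let $\chi(u)$ be $\log((1-u)/\varepsilon)/\log(1/\sqrt\varepsilon)$, clipped to $[0,1]$. Put $Z=\int_0^1\chi^2\ge1-\sqrt\varepsilon$, and let $\widetilde G$ have density $\chi(G(|x|))^2f(x)/Z$. By the triangle inequality,
$$\sqrt{Z\,I(\widetilde G)}\le\sqrt{I(G)}\Big(1+2\Big[\int_0^1\chi'(u)^2(1-u)\,du\Big]^{1/2}\Big).$$
The integral equals $2/\log(1/\varepsilon)$.

The function $u\mapsto Z^{-1}\int_0^u\chi^2$ is concave and equals one at $1-\varepsilon$. Hence $\widetilde G(r)\ge\min\{1,G(r)/(1-\varepsilon)\}$. It follows that $\widetilde G(e^\varepsilon r)\ge F(r)$ whenever $F(r)\ge p/\varepsilon$, and in particular whenever $\beta(r)>0$.

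It also follows that the $u$-quantile of the radius under $\widetilde G$ is at most $e^\varepsilon$ times its $\max(u,\varepsilon)$-quantile under $F$. So the second moment of $\widetilde G$ is at most $e^{2\varepsilon}/(1-\varepsilon)$ times that of $F$. Shrinking $\widetilde G$ by the factor $e^{-\varepsilon}\sqrt{1-\varepsilon}$ gives a member of (2.2), and multiplies the information by $e^{2\varepsilon}/(1-\varepsilon)$. □

We next introduce the score functions used throughout. For $M\ge1$ and $s>0$, let $\mathcal W_M(s)$ consist of the functions $w$ on $[0,\infty)$ with a locally Lipschitz derivative and
$$|w^{(j)}(y)|\le M(y+s^2)^{-j-1},\qquad j=0,1,2.$$
The last inequality is required almost everywhere. For the field $\psi(x)=x\,w(|x|^2)$ and $y=|x|^2$ put
$$D_w=\tfrac1m\operatorname{div}\psi=w+\tfrac2m yw',\qquad S_w=|\psi|^2=yw^2,\qquad W_w=2D_w-S_w.$$
For a function $\varphi$ of $y$ we abbreviate $\int\varphi(|x|^2)\,dG(x)$ to $\int\varphi\,dG$. Cutting off $m\psi$ in (2.1) gives
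$$I(G)\ge m^2\int W_w\,dG.\tag{2.3}$$

Say that $\varphi$ is of *type* $(b,s)$ if it is locally Lipschitz and $|\varphi^{(j)}(y)|\le b(y+s^2)^{-j-1}$ for $j=0,1$. Thus $D_w$ is of type $(CM,s)$, while $S_w$ and $W_w$ are of type $(CM^2,s)$. For such $\varphi$, integration by parts gives
$$\Big|\int\varphi\,d(G-F)\Big|\le b\int_0^\infty|G(r)-F(r)|\frac{2r\,dr}{(r^2+s^2)^2}.\tag{2.4}$$
The measure on the right has mass $s^{-2}$, and the integral of $F(r)$ against it is
$$A(s)=\int(|x|^2+s^2)^{-1}dF.$$

Finally, suppose that $t=\log|x|$ has a locally absolutely continuous density $g$ under a spherical density $f$. Then
$$-\frac{\nabla f}{f}=\frac{m\,\omega(t)\,x}{|x|^2},\qquad\omega=1-\frac{g'}{mg},\qquad I(f)=m^2\int\omega^2e^{-2t}g\,dt.\tag{2.5}$$

**Proposition 3.** *Let $m\ge3$, let $f_0$ be a spherical density with finite information, and let $\gamma>0$. There is $\varepsilon_0=\varepsilon_0(\gamma,f_0)>0$ with the following property. Let $F$ be the law of $\sigma\mathbf z$, where $\mathbf z\sim f_0$ is independent of $\sigma\ge\sigma_0>0$. If $\varepsilon\le\varepsilon_0$ and $p\le\varepsilon_0\sigma_0^2E\sigma^{-2}$, then*
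$$I(F)\le(1+\gamma)I_{\varepsilon,p}(F).$$

*Proof.* Put $a=E\sigma^{-2}$. By Hardy's inequality, $E|\mathbf z|^{-2}<\infty$ and $I(F)\ge(m-2)^2a\,E|\mathbf z|^{-2}$. It therefore suffices to make the loss of information an arbitrarily small multiple of $a$.

Define $\omega$ by (2.5) and put $q=e^{-2t}g$. Define $\omega_0,q_0$ in the same way for $f_0$. Let $\nu$ be the law of $\log\sigma$ weighted by $\sigma^{-2}$, which has mass $a$. Then $q=q_0*\nu$ and $\omega q=(\omega_0q_0)*\nu$, and both $q_0$ and $\omega_0q_0$ are integrable.

Put $\mathcal J(\zeta)=\int(2\zeta\omega-\zeta^2)q$. Let $\zeta_1$ equal $\omega$ clipped to $[-B,B]$ for $t>\log(c\sigma_0)$, and zero otherwise. By Jensen's inequality,
$$\frac{I(F)}{m^2}-\mathcal J(\zeta_1)=\int(\omega-\zeta_1)^2q\le a\Big[\int(|\omega_0|-B)_+^2q_0+\int_{t\le\log c}\omega_0^2q_0\Big].$$
Let $\zeta=\zeta_1*\kappa$, where $\kappa$ is a smooth even probability density with small support. Since $\zeta^2\le\zeta_1^2*\kappa$,
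$$\mathcal J(\zeta_1)-\mathcal J(\zeta)\le a\big[2B\|(\omega_0q_0)*\kappa-\omega_0q_0\|_1+B^2\|q_0*\kappa-q_0\|_1\big].$$
Choose $B$ and $c$, and then $\kappa$, so that both brackets are small. These choices depend only on $f_0$ and $\gamma$.

The function $w(y)=\zeta(\frac12\log y)/y$ belongs to $\mathcal W_M(c\sigma_0)$ with $M=M(f_0,\gamma)$, and $\int W_w\,dF=\mathcal J(\zeta)$ by parts. For $G\in\mathcal N_{\varepsilon,p}(F)$ we have $|G(r)-F(r)|\le F(e^\varepsilon r)-F(e^{-\varepsilon}r)+p$. So (2.3) and (2.4) give
$$I(G)/m^2\ge\mathcal J(\zeta)-CM^2\big(\varepsilon aE|\mathbf z|^{-2}+p/(c\sigma_0)^2\big).$$
Now choose $\varepsilon_0$ small. □

**Theorem 2.1.** *Put $L=1$ if $m\ge3$ and $L=\log n$ if $m=2$. Let $K=(C_0L/\varepsilon)^{60}$, where $C_0$ is a sufficiently large absolute constant. The randomized estimator $\widehat\theta_\varepsilon$ of Section 3 depends only on the data and on $\varepsilon$. For all $\theta$ and all independent spherical errors with average law $F$, it satisfies*
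$$E\min\{|\widehat\theta_\varepsilon-\theta|^2,\ v/\varepsilon\}\le(1+\varepsilon)v\qquad\text{whenever}\qquad v\ge\frac{m^2}{n\,I_{\varepsilon,K/n}(F)}.\tag{2.6}$$

The proof is in Section 3. For $n\le K$ the regularized information is zero and nothing is asserted. By Proposition 1, even an estimator designed for $F$ cannot improve on this bound by more than the factor $1-24\varepsilon$ throughout $\mathcal N_{\varepsilon,K/n}(F)$.

**Corollary 2.1.** *In* (i) *and* (ii), *assume $0<I(\mathcal F)<\infty$.*

(i) *Fix $m$. Suppose that no vague limit of members of $\mathcal F$ has information below $I(\mathcal F)$. With $\varepsilon_n=1/\log n$, we have $\mathcal R_{\varepsilon_n}(\widehat\theta_{\varepsilon_n},\mathcal F)\to1$, and the minimax risk has the same limit.*

(ii) *Let $\mathcal F=\mathcal F(\beta,\overline\sigma)$. If $n\ge K/\varepsilon^2$ and every positive value of $\beta$ is at least $K/(\varepsilon n)$, then*
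$$1-24\varepsilon\le\inf_{\widehat\theta}\mathcal R_\varepsilon(\widehat\theta,\mathcal F)\le\mathcal R_\varepsilon(\widehat\theta_\varepsilon,\mathcal F)\le1+C/\sqrt{\log(1/\varepsilon)}.$$

(iii) *In the setting of Proposition 3, let $\varepsilon\le\varepsilon_0$ and $n\sigma_0^2E\sigma^{-2}\ge K/\varepsilon_0$. Then the risk bound in* (2.6) *holds with $v=(1+\gamma)m^2/(nI(F))$.*

*Proof.* For (i), take any $F_n\in\mathcal F$ and $G_n\in\mathcal N_{\varepsilon_n,K/n}(F_n)$. Since $\varepsilon_n\to0$ and $K/n\to0$, every subsequence has a further subsequence along which $F_n$ and $G_n$ have the same vague limit. Lower semicontinuity gives $\liminf I(G_n)\ge I(\mathcal F)$. All three parts now follow from Theorem 2.1 and Propositions 1–3. □

Part (i) covers the bounded-variance class and the spherical contamination neighborhoods, and it needs no convexity. Part (iii) attains the Cramér–Rao bound of the unknown mixture, up to a factor arbitrarily close to one. It also applies to fixed unknown scales $\sigma_1,\dots,\sigma_n$. The law $F$ is then their average mixture, and the condition reads $\sum_i\sigma_i^{-2}\ge(K/\varepsilon_0)\max_i\sigma_i^{-2}$.

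As an illustration of (ii), suppose we know only that a small fraction of the observations is accurate.

**Proposition 4.** *Fix $m$ and let $\mathcal F=\{F:F(a)\ge\beta\}$. As $\beta\to0$,*
$$v(\mathcal F)\sim\frac{a^2\log(1/\beta)}{4n\beta}\quad(m=2),\qquad v(\mathcal F)\sim\frac{m^2}{4j^2}\cdot\frac{a^2}{n\beta}\quad(m\ge3),$$
*where $j$ is the first positive zero of the Bessel function $J_{m/2-2}$.*

*Proof.* By scaling take $a=1$, and write the density as $u^2$. In upper bounds on the information, missing mass can be supplied at negligible cost by a very wide normal component.

Let $m\ge3$ and $\nu=m/2-1$. Put $u_0=r^{-\nu}J_\nu(jr)$ for $r\le1$ and $u_0=J_\nu(j)r^{2-m}$ for $r\ge1$. This function is positive and $C^1$, and it solves $-\Delta u_0=j^2\mathbf 1_{\{r\le1\}}u_0$. Hence
$$\int|\nabla u|^2\ge j^2\int_{r\le1}u^2\qquad\text{for all }u\in H^1.$$
Compactly supported cutoffs of $u_0$ approach equality. Thus $I(\mathcal F)\sim4j^2\beta$.

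Let $m=2$. The function $u=\sqrt{\beta/\pi}\,\min\{1,\log_+(R/r)/\log R\}$ with $R=\beta^{-1/2}$ shows that $I(\mathcal F)\le16\beta/\log(1/\beta)$.

Conversely, let $u$ be admissible with $\int|\nabla u|^2=o(\beta)$. Poincaré's inequality in the unit disc gives $u(1)^2\ge(1-o(1))\beta/\pi$. With $R^2=\log(1/\beta)/\beta$, some $r\in[1,R]$ has $u(r)^2=o(\beta)$, because $\int u^2=1$. Therefore
$$4\int|\nabla u|^2\ge\frac{8\pi(u(1)-u(r))^2}{\log R}\ge(1-o(1))\frac{16\beta}{\log(1/\beta)}.\qquad□$$

Let $\beta\to0$ with $n\beta/L^{60}\to\infty$, and let $\varepsilon\to0$ slowly enough. By Corollary 2.1(ii), the expressions above are then the exact minimax truncated risks to first order. They are attained without knowledge of $a$ or $\beta$.

**Table 1.** The constant $m^2/(4j^2)$

| $m$ | 3 | 4 | 5 | 6 | $\infty$ |
|---|---|---|---|---|---|
| $m^2/(4j^2)$ | $9/\pi^2$ | 0.692 | $25/(4\pi^2)$ | 0.613 | 1 |

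## 3. Adaptive Robust Procedure

Put
$$T=C_0L/\varepsilon,\qquad M=T^7,\qquad\delta=T^{-17},\qquad k=T^{56},\qquad K=T^{60}.$$
The constants $C$ below do not depend on $C_0$, which is chosen last. We may assume $n>K$.

Give the observations independent random labels $0,1,2,3$ with probabilities $q_0=q_1=q_2=1/T$ and $q_3=1-3/T$. Let $P_j$ put mass $1/(nq_j)$ at each observation with label $j$. For the planar case we need the functions
$$u_{\rho,R}(x)=\ell(x)^{1/2},\qquad\ell(x)=1+\log\frac{|x|^2+R^2}{|x|^2+\rho^2},\qquad0<\rho<R.$$

The estimator is computed as follows.

(i) *Pilot.* If $m\ge3$, put $\alpha=(m-2)/2$. Let $\widetilde\theta$ be the mean of the probability density proportional to
$$h\mapsto\prod_{\text{label }1}|\mathbf x_i-h|^{-\alpha}.$$
If $m=2$, let $\mathbf x_a,\mathbf x_b$ be the closest pair with label $0$, and put $\tau=n^3|\mathbf x_a-\mathbf x_b|$. Take $u=u_{\rho,R}$ with $\rho=\tau n^{-6}$ and $R=n\tau$. Let $\widetilde\theta$ maximize $\prod_{\text{label }1}u(\mathbf x_i-h)$ over the points $h\in\mathbf x_a+\tau n^{-7}\mathbb Z^2$ with $|h-\mathbf x_a|\le\tau$.

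(ii) *Scale.* Define $\widehat s$ by
$$\int\frac{\widehat s^{\,2}}{|x-\widetilde\theta|^2+\widehat s^{\,2}}\,dP_2=\frac kn.$$

(iii) *Score.* Let $\widehat w$ maximize $\int W_w(|x-\widetilde\theta|^2)\,dP_2$ over $w\in\mathcal W_M(\widehat s)$. Put
$$\psi(x)=x\,\widehat w(|x|^2),\qquad\widehat d=\int D_{\widehat w}(|x-\widetilde\theta|^2)\,dP_2.$$

(iv) *Correction.* Put
$$\widehat\theta_\varepsilon=\widetilde\theta+\widehat d^{\,-1}\int\psi(x-\widetilde\theta)\,dP_3.$$

If a step is undefined, return $\mathbf x_1$. The set $\mathcal W_M(s)$ is compact under locally uniform convergence of $w$ and $w'$, so a measurable maximizer exists in (iii).

The procedure is translation equivariant, and we take $\theta=0$. Given the labels and the radii $r_i=|\mathbf x_i|$, the directions of the observations are independent and uniform.

The function $Q(s)=s^2A(s)$ increases continuously from $0$ to $1$. Define $s_-$ and $s_+$ by $Q(s_-)=k/(2n)$ and $Q(s_+)=2k/n$.

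**Lemma 3.1.** *With probability at least $1-CT^{-4}$,*
$$|P_j(r)-F(r)|\le\delta\,(F(r)+k/n)\qquad\text{for all }r\text{ and }j.\tag{3.1}$$
*On this event, for all $s\ge s_-$, all $\varphi$ of type $(b,s)$ and all $|h|\le\delta s$,*
$$\Big|\int\varphi(|x-h|^2)\,dP_j-\int\varphi\,dF\Big|\le Cb\delta A(s).\tag{3.2}$$

*Proof.* After a quantile transformation of the radii, with random breaking of ties, we may suppose that $F(\cdot)$ is continuous. The variable $P_j(r)$ has mean $F(r)$ and variance at most $TF(r)/n$.

Apply Chebyshev's inequality, with deviation $\delta(F(r)+k/n)/4$, at the points where $F(r)+k/n=(k/n)(1+\delta/4)^l$, $l\ge0$, and at $r=\infty$. The failure probabilities sum to at most $CT/(k\delta^3)=CT^{-4}$. Monotonicity between these points gives (3.1).

For $h=0$, (3.2) follows from (2.4), (3.1) and $k/(ns^2)\le2A(s)$. For general $h$,
$$\big||x-h|^2-|x|^2\big|\le2\delta(|x|^2+s^2).$$
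So the shift changes $\varphi$ by at most $Cb\delta(|x|^2+s^2)^{-1}$, and the case $h=0$ bounds the integral of this function. □

We record an inequality for $u=u_{\rho,R}$ in the plane. Put $y=|x|^2$, $a=(y+\rho^2)^{-1}$, $b=(y+R^2)^{-1}$ and $\overline\ell=1+2\log(R/\rho)$. Then $1\le\ell\le\overline\ell$, and direct differentiation gives
$$-\frac{\Delta u}{u}=\frac{2\rho^2a^2-2R^2b^2}{\ell}+\frac{y(a-b)^2}{\ell^2}\ \ge\ \frac1{\overline\ell^{\,2}(y+\rho^2)}-\frac4{R^2}.\tag{3.3}$$

**Lemma 3.2.** *Given labels and radii that satisfy* (3.1), *with conditional probability at least $1-CT^{-4}$,*
$$|\widetilde\theta|^2\le T^5/(nA(s_-)).\tag{3.4}$$

*Proof.* Sums and products in this proof run over label $1$. Put $N(t)=\sum t^2/(r_i^2+t^2)$, an increasing function. By (3.2), $N(t)\ge t^2nA(s_-)/(2T)$ for $t\le s_-$. Hence
$$N(t_\lambda)\ge\lambda\quad\text{for}\quad t_\lambda^2=\frac{2T\lambda}{nA(s_-)},\quad\lambda\le\frac k{4T}.\tag{3.5}$$

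*The case $m\ge3$.* Let $U$ be uniform on the unit sphere, let $e$ be a unit vector, and put $\phi(t)=E|U-te|^{-\alpha}$. In the sense of distributions, $\Delta|x|^{-\alpha}=-\alpha^2|x|^{-\alpha-2}$. Therefore
$$t^{m-1}\phi'(t)=-\alpha^2\int_0^tE|U-ze|^{-\alpha-2}z^{m-1}dz.$$
Thus $\phi$ decreases, and Jensen's inequality gives $\phi'(t)\le-(\alpha^2/m)\,t\,\phi(t)^{1+2/\alpha}$. Since $\phi(0)=1$ and $\alpha/m\ge1/6$, integration yields
$$\phi(t)\le(1+t^2/6)^{-\alpha/2}.$$

Put
$$Z(h)=\prod\Big(\frac{r_i}{|\mathbf x_i-h|}\Big)^\alpha,\qquad\Phi(t)=\prod\Big(1+\frac{t^2}{r_i^2}\Big)^{-\alpha/2}.$$
We have shown that $EZ(h)\le\Phi(|h|/\sqrt6)$. In the other direction, the average of $\log|\mathbf x_i-h|^2$ over the sphere $|h|=t$ is at most $\log(r_i^2+t^2)$. By Jensen's inequality, the average of $Z$ over that sphere is at least $\Phi(t)$, for every sample.

Let $t_*=t_{12}$. Then $\int Z\ge\Phi(t_*)\operatorname{vol}\{|h|\le t_*\}$. Also
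$$-\frac{d\log\Phi}{d\log t}=\alpha N(t)\ge2m\qquad(t\ge t_*),$$
so $\Phi(t)\le\Phi(t_*)(t_*/t)^{2m}$ there. For the probability measure $\Pi$ with density $Z/\int Z$ we obtain
$$E\,\Pi\{|h|>t\}\le(6t_*/t)^m\qquad(t\ge6t_*).$$
Hence $E|\widetilde\theta|^2\le E\int|h|^2d\Pi\le108t_*^2$. Markov's inequality gives (3.4).

*The case $m=2$.* Since $Q(s_-)\le F(ns_-)+n^{-2}$, we have $F(ns_-)\ge k/(4n)$. By (3.1), at least two observations with label $0$ lie within $ns_-$ of the origin. So $\tau\le2n^4s_-$.

Except with probability $1/n$, every pair with label $0$ subtends an angle of at least $\pi n^{-3}$ at the origin. Then $|\mathbf x_a|\le\tau/2$. Condition on such observations with label $0$. The search grid has at most $Cn^{14}$ points, all of norm at most $2\tau$, and one of them is within $\rho/n$ of the origin.

Put $Z(h)=\prod u(\mathbf x_i-h)/u(\mathbf x_i)$. Since $|\nabla\log u|\le1/\rho$, that grid point has $Z\ge1/e$. Hence $Z(\widetilde\theta)\ge1/e$.

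The expectation of $u(\mathbf x_i-h)$ equals the mean of $u$ over the circle of radius $|h|$ about $\mathbf x_i$. By Green's formula this mean is $u(\mathbf x_i)$ plus $|h|^2/4$ times a weighted average of $\Delta u$ over the enclosed disc. For $|h|\ge\rho$, inequality (3.3) and $1\le u\le\overline\ell^{\,1/2}$ give
$$\frac{Eu(\mathbf x_i-h)}{u(\mathbf x_i)}\le1-\frac{|h|^2}{12\,\overline\ell^{\,5/2}(r_i^2+|h|^2)}+\frac{\overline\ell^{\,1/2}|h|^2}{R^2},\qquad\overline\ell=1+14\log n.$$

Take $\lambda=T^4/2$ in (3.5). Then $t_\lambda^2$ is the right side of (3.4), and $t_\lambda\ge s_-/\sqrt n\ge\rho$. If $C_0$ is large, every grid point with $|h|>t_\lambda$ satisfies
$$EZ(h)\le C\exp\big(-T^4/(24\,\overline\ell^{\,5/2})\big)\le n^{-15}.$$
By Markov's inequality and a union bound, such a point is selected with probability at most $C/n$. Finally, $1/n\le T^{-4}$. □

The next lemma shows that $\mathcal W_M(s)$ is rich enough. Put
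$$J(s)=\max_{w\in\mathcal W_M(s)}\int W_w\,dF.$$

**Lemma 3.3.** *For $s_-\le s\le s_+$,*
$$A(s)\le T^2J(s),\qquad m^2J(s)\ge(1-C/T)\,I_{\varepsilon,K/n}(F).\tag{3.6}$$

*Proof.* If $m\ge3$, the function $w=1/(3(y+s^2))$ has $W_w\ge1/(9(y+s^2))$. If $m=2$, take the field $-\nabla u/u$ with $u=u_{s,ns}$. It corresponds to $w=(a-b)/\ell\in\mathcal W_C(s)$, and $W_w=-\Delta u/u$. By (3.3),
$$J(s)\ge\frac{A(s)}{(1+2\log n)^2}-\frac4{n^2s^2}\ge\frac{A(s)}{CL^2},$$
because $s^2A(s)\ge k/(2n)$. In both cases the first inequality follows.

For the second, put $\eta=1/T$ and let $\kappa(t)\propto(1-T^2t^2)_+^5$ be a probability density. Let $Y=e^VX$, where $X\sim F$ and $V\sim\kappa$ are independent. Let $f$ be the density of $Y$, let $g$ be the density of $\log|Y|$, and define $\omega$ by (2.5). Put
$$\mathcal E=\int_{t>\log s}\omega^2e^{-2t}g\,dt.$$
We compare $\mathcal E$ first with $J(s)$ and then with the regularized information.

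The value $\omega(t)$ is the conditional expectation of $1-\kappa'(V)/(m\kappa(V))$ given $\log|Y|=t$. Also $\int\kappa'^4/\kappa^3\le CT^4$. Jensen's inequality and independence give
$$\int_{t>\log s}\omega^4e^{-2t}g\,dt\le CT^4A(s).\tag{3.7}$$
Let $\zeta$ equal $\omega$ clipped to $[-T^4,T^4]$ for $t>\log s$, and zero otherwise. Define
$$\Omega(t)=\int e^{-2z}\zeta(z)\kappa(z-t)\,dz,\qquad w(y)=e^{-2\eta}\,\Omega(\tfrac12\log y).$$
The function $\Omega$ vanishes for $t<\log s-\eta$, and $|\Omega^{(j)}(t)|\le CT^{4+j}e^{-2t}$ for $j\le2$. So $w\in\mathcal W_M(s)$.

We have $D_w=e^{-2\eta}(\Omega+\Omega'/m)$ and $S_w=e^{-4\eta}e^{2t}\Omega^2$. Fubini's theorem and Jensen's inequality give, respectively,
$$\int D_w\,dF=e^{-2\eta}\int\zeta\omega e^{-2t}g\,dt,\qquad\int S_w\,dF\le e^{-2\eta}\int\zeta^2e^{-2t}g\,dt.$$
For $t>\log s$ we have $2\zeta\omega-\zeta^2\ge\omega^2-T^{-8}\omega^4$. Thus (3.7) yields
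$$J(s)\ge e^{-2\eta}\big(\mathcal E-CT^{-4}A(s)\big).$$
By the first inequality of (3.6), $J(s)\ge(1-C/T)\mathcal E$.

Now replace $f$ inside the ball $|x|\le s$ by its value on the boundary. The resulting function has information $m^2\mathcal E$. The mass removed is at most $F(e^\eta s)\le CQ(s)$, and the mass inserted is
$$g(\log s)/m\le CT\,F(e^\eta s)\le CTQ(s).$$
Both are at most $CT^{57}/n$. After normalization we obtain a spherical law $G$ within total variation distance $K/n$ of the law of $Y$, with $I(G)\le(1+C/T)m^2\mathcal E$. Since $|V|\le\eta\le\varepsilon$, we have $G\in\mathcal N_{\varepsilon,K/n}(F)$. □

*Proof of Theorem 2.1.* Let $\mathcal G$ be generated by all labels, all radii, and the observations with labels $0,1,2$. The event $\mathcal A$ on which (3.1) and (3.4) hold belongs to $\mathcal G$, and $P(\mathcal A^c)\le CT^{-4}$. We work on $\mathcal A$ and write $h=\widetilde\theta$.

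For every $s\ge s_-$,
$$|h|^2\le\frac{T^5}{nA(s)}\le\frac{2T^5}{k}s^2\le\delta^2s^2.\tag{3.8}$$
Applying (3.2) to $\varphi=(y+s_\pm^2)^{-1}$ shows that $s_-<\widehat s<s_+$. From now on write $s=\widehat s$, $A=A(s)$ and $J=J(s)$. Put
$$d=\int D_{\widehat w}\,dP_3,\qquad S=\int S_{\widehat w}\,dP_3,\qquad J'=2\widehat d-S.$$
All these quantities are $\mathcal G$-measurable. Inequality (3.2) is uniform in $w$, so the choice of $\widehat w$ and (3.6) give
$$|\widehat d-d|\le CM\delta A,\qquad J'\ge J-CM^2\delta A\ge(1-C/T)J>0.\tag{3.9}$$

The Jacobian of $\psi$ is $\nabla\psi(x)=\widehat w\,\mathbf I+2\widehat w'\,xx^{\mathsf T}$. Its operator norm is at most $CM(|x|^2+s^2)^{-1}$. On the segment from $x$ to $x-h$ its Lipschitz constant is at most $CM(|x|^2+s^2)^{-3/2}$. Put
$$\xi=\int\psi\,dP_3,\qquad\mathbf B=\int\nabla\psi\,dP_3.$$
Taylor's formula gives
$$\widehat d\,\widehat\theta_\varepsilon=\xi+(\widehat d-d)h-(\mathbf B-d\,\mathbf I)h+\mathbf z,\qquad|\mathbf z|\le CM|h|^2A/s\le CM\delta A|h|.$$

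Given $\mathcal G$, the directions with label $3$ are independent and uniform. Hence
$$E(\xi\mid\mathcal G)=0,\qquad E(|\xi|^2\mid\mathcal G)=\frac S{nq_3},\qquad E(\mathbf B\mid\mathcal G)=d\,\mathbf I.$$
Moreover, since $ns^2A\ge k/2\ge\delta^{-2}$,
$$E\big(|(\mathbf B-d\,\mathbf I)h|^2\mid\mathcal G\big)\le\frac{CM^2A|h|^2}{ns^2}\le C(M\delta A|h|)^2.$$

Now $\widehat d=(S+J')/2$ is at least $\sqrt{SJ'}$ and at least $J'/2$. By (3.6) and (3.8), $A|h|\le T^{7/2}\sqrt{J/n}$. Minkowski's inequality and (3.9) give
$$E\big(|\widehat\theta_\varepsilon|^2\mid\mathcal G\big)^{1/2}\le\frac1{\sqrt{nq_3J'}}+\frac{CM\delta A|h|}{J'}\le\frac{1+C/T}{\sqrt{nJ}}.$$

By Lemma 3.3, the square of the right side is at most $(1+C/T)v$. The complement of $\mathcal A$ contributes at most $CT^{-4}v/\varepsilon$ to the truncated risk. Taking $C_0$ large proves (2.6). □

## 4. Concluding Remarks

**The central value of the density.** The restriction $f(0)\ge c$ of [15] is effective inside the exponential-power family. Among all spherical densities with $m\ge2$ it guarantees no information at all. Indeed, take the densities constructed in the proof of Proposition 4 with $\beta=c\operatorname{vol}\{|x|\le a\}$. They are largest at the origin, so $f(0)\ge c$. As $a\to0$, their information is of order $a^{m-2}$ for $m\ge3$ and $1/\log(1/a)$ for $m=2$. The nonparametric class discussed in the last section of [15] therefore has no least informative member. This is why (2.2) restricts probabilities of balls.

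**The order of $K/n$.** For $m\ge3$ this order cannot be improved. Let the errors be $N(0,\tau^2\mathbf I)$ with probability $1/n$ and $N(0,\mathbf I)$ otherwise. By Proposition 4 and scaling, $I_{\varepsilon,1/(2n)}(F)\to\infty$ as $\tau\to0$. With probability at least $1/4$, however, the sample contains no accurate observation. So for $\varepsilon\le1/5$ no estimator satisfies (2.6) with $K=1/2$.

**Limitations.** The exponent $60$ is far from optimal, and the theorem gives no useful bound at the sample sizes simulated in [15]. We have not determined the best dependence of $K$ on $\varepsilon$, or on $n$ in the plane. No claim is made about the cost of computing the pilot in high dimension. The univariate case, an unknown scatter matrix and nonspherical contamination are not covered.
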